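\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\tA}{\mathcal A}\newcommand{\tB}{\mathcal B}\newcommand{\tD}{\mathcal D}
\newcommand{\tE}{\mathcal E}\newcommand{\tG}{\mathcal G}\newcommand{\tI}{\mathcal I}
\newcommand{\tK}{\mathcal K}\newcommand{\tM}{\mathcal M}\newcommand{\tP}{\mathcal P}
\newcommand{\tQ}{\mathcal Q}\newcommand{\tR}{\mathcal R}\newcommand{\tT}{\mathcal T}
\newcommand{\tW}{\mathcal W}\newcommand{\tX}{\mathcal X}\newcommand{\tY}{\mathcal Y}
\newcommand{\tZ}{\mathcal Z}\newcommand{\te}{\vec e}
\newcommand{\F}{\mathrm F}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\wt}{\widetilde}\newcommand{\wh}{\widehat}
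\newcommand{\sv}{\operatorname{sv}}\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\init}{\mathrm{init}}

\title{Uncertainty Quantification for Low-tubal-rank Tensor Completion\\ with Weak Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor of low tubal rank is a family of low-rank matrices indexed by $d_3$ frequencies, and in temporal data some of these matrices carry little signal. The existing normal approximation for linear forms in this model, due to Shang, Li and Chen, requires every nonzero singular value to exceed the spectral noise level by a factor $\sqrt{d_3}$. It also presupposes an entrywise accurate initial estimator. We replace the truncated singular value decomposition by a product of independent debiased tensors and prove a Berry--Esseen bound, with the Cram\'er--Rao variance, in which the frequencies enter only through averages. The factor $\sqrt{d_3}$, the condition number and the sparsity restriction on the linear form are removed, at the price of logarithmic factors. The procedure supplies its own initialization and uses neither the ranks nor the noise level. Its entrywise confidence intervals remain asymptotically exact when nearly $\sqrt{d_3}$ unknown frequencies are arbitrarily weak. For incoherent $d\times d\times d_3$ tensors of bounded tubal rank with $k$ weak frequencies, we show that the minimax entrywise error from $n$ samples is $\sigma\sqrt{d/n}\,(\sqrt{d_3}+k\wedge\sqrt{kd})$ whenever this quantity is below the noise level $\sigma$, both up to logarithms.
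\end{abstract}

\textbf{Key words.} Tensor completion, tubal rank, weak signals, Berry--Esseen bound, minimax rate.

\textbf{MSC codes.} 62F12, 62F25, 62C20, 15A69.

\section{Introduction}

\subsection{Background and motivation}
Tensor completion seeks to reconstruct a multiway array from noisy values of a few of its entries. When the third mode is time, a natural structural assumption is \emph{low tubal rank} \cite{KM}: after a Fourier transform along that mode, each of the $d_3$ frontal slices is a low-rank $d_1\times d_2$ matrix. Recovery guarantees for this model are available for convex programming \cite{ZA} and alternating minimization \cite{LAAW}. Much less is known about confidence intervals.

For matrices, debiased estimators of entries and linear forms were shown to be asymptotically normal in \cite{CFMY,XY}. Ma, Du, Xia and Yuan \cite{MDXY} obtained the Cram\'er--Rao variance, with an error bound proportional to the condition number and to the ratio between the $\ell_1$ and Frobenius norms of the linear form. Results for CP and Tucker models appear in \cite{CPC,MX}, and \cite{CKL} allows the rank of a matrix to be overspecified. These normal approximations all place the nonzero singular values above the noise. Weak components are known to obstruct inference in matrix factor models \cite{Zhu,CHLZ}.

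The closest work is that of Shang, Li and Chen \cite{SLC}, who gave the first normal approximation for a linear form $\langle\tT,\tM\rangle$ under low tubal rank. They debias an initial estimator and truncate its tensor singular value decomposition. Write $d=d_1\vee d_2$. For $n$ observations with noise level $\sigma$, their error bound \cite[Theorem~3.1]{SLC} contains the term
\begin{equation}\label{eq:old}
\frac{\mu^2\|\tM\|_{\ell_1}}{\alpha_\tM\|\tM\|_\F}\;\kappa_0\;
\frac{\sigma}{\lambda_{\min}}\,\frac{d_3^{3/2}d^{3/2}}{\sqrt n}\,\log(d_1d_3+d_2d_3).
\end{equation}
Here $\mu$ and $\alpha_\tM$ are incoherence and alignment parameters. The smallest nonzero singular value $\lambda_{\min}$ and the condition number $\kappa_0$ are taken over all frequencies.

This bound leaves three questions. First, the spectral norm of the noise is of order $\sigma d_3d^{3/2}/\sqrt n$, up to logarithms, so \eqref{eq:old} asks for an additional factor $\sqrt{d_3}$ in the signal. That factor is described in \cite{SLC} as necessary for normal inference. Second, the theorem assumes an initial estimator whose entrywise error is smaller than $\sigma$, and the construction of one is left open there. Third, a single weak frequency makes the bound vacuous, although it contributes only one of the $d_3$ Fourier coefficients of an entry.

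The first and third questions are not answered by applying a matrix theorem to each slice. An entry is an average of $d_3$ Fourier coefficients. Averaging reduces the standard error by $\sqrt{d_3}$, but it does not reduce remainders that have only been bounded in absolute value. Entrywise sampling also makes the slices dependent.

\subsection{Our contributions}
Our main result, Theorem~\ref{thm:norm}, is a Berry--Esseen bound for a new estimator. It assumes no initial estimator and no lower bound on the singular values. In the setting of \cite{SLC} it reduces, up to an absolute constant, to
\begin{equation}\label{eq:new}
L^2\mu\sqrt{\frac{r\,d\,d_3}{n}}
+\frac{L^{5/2}}{\alpha_\tM}\,\frac{\sigma}{\lambda_{\min}}\,\frac{d_3\sqrt{d_1d_2d}}{\sqrt n},
\end{equation}
where $r$ is the tubal rank and $L$ is a logarithm. The factors $\sqrt{d_3}$, $\kappa_0$ and $\|\tM\|_{\ell_1}/\|\tM\|_\F$ are absent. For example, take a well-conditioned $d\times d\times d$ tensor whose Fourier slices have a common bounded rank, with entries and noise of order one. Then \eqref{eq:old} vanishes only if $n\gg d^3\log^2d$, which exceeds the number of entries. By contrast, \eqref{eq:new} vanishes once $n\gg d^2\log^5d$, which is the number of parameters up to logarithms.

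The theorem also covers tensors with weak frequencies. Efficient entrywise inference is possible when up to $\sqrt{d_3}$ frequencies, divided by a power of $L$, have arbitrarily small singular values. These frequencies need not be identified. Theorem~\ref{thm:minimax} determines the cost of $k$ weak frequencies for all estimators, and shows that the signal requirement in \eqref{eq:new} is sharp up to logarithms. As an intermediate step, Theorem~\ref{thm:init} provides the initial estimator postulated in \cite{SLC}.

The main device is a retraction that is multilinear in independent debiased copies of the tensor. Its error is a bias that inherits the incoherence of $\tT$, plus terms that are exactly centered and therefore average out over frequencies.

Several ingredients come from earlier work. Cross-fitted debiasing is taken from \cite{XY,SLC}. Estimating the terms of an expansion from independent samples is a known method of bias reduction \cite{RLTV,KL}, used for Neumann series in \cite{ABH}. The mean of our retraction converges to a generalized Nystr\"om approximation \cite{Nak}. Stagewise iteration on fresh samples appears in \cite{HW,JN}, and the joint use of entrywise and rowwise norms in \cite{Chen}. The lower bound uses information percolation \cite{PW,AB}.

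\subsection{Paper organization}
Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:method} presents the estimator, its normal approximation, the confidence intervals and the minimax rate. Section~\ref{sec:conclusion} discusses limitations. The theorems are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tensor tubal rank and notations}
Let $d^*=d_1d_2d_3$ and $\omega=e^{-2\pi\sqrt{-1}/d_3}$. The \emph{Fourier slices} of a real tensor $\tA$ with $d_3$ frontal slices are
\[
\tA^{(t)}=\sum_{l=1}^{d_3}\omega^{(t-1)(l-1)}\tA(:,:,l),\qquad t=1,\dots,d_3 .
\]
The t-product, transpose and identity are defined by $(\tA\tB)^{(t)}=\tA^{(t)}\tB^{(t)}$, $(\tA^\dagger)^{(t)}=(\tA^{(t)})^H$ and $\tI^{(t)}=I$. All slicewise constructions below commute with complex conjugation, so they produce real tensors. The Euclidean inner product and the spectral norm are
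\[
\langle\tA,\tB\rangle=\frac1{d_3}\sum_t\operatorname{tr}\bigl((\tA^{(t)})^H\tB^{(t)}\bigr),
\qquad \|\tA\|=\max_t\|\tA^{(t)}\| .
\]
We write $\|\tA\|_\F$ for the Euclidean norm and $\|\tA\|_{\max}$ for the largest absolute entry. Let $\te_i$ be the tensor whose Fourier slices all equal the coordinate vector $e_i$, and put
\[
\|\tA\|_{2,\infty}=\max_{i}\|\te_i^{\,\dagger}\tA\|_\F\vee\max_i\|\tA\te_i\|_\F .
\]
This is the largest Euclidean norm of a horizontal or lateral slice. For a matrix, $\|\cdot\|_*$ is the nuclear norm and $\sv_q$ is the $q$th largest singular value.

For the unknown $\tT\in\mathbb R^{d_1\times d_2\times d_3}$, let $r_t$ be the rank of $\tT^{(t)}$. The tubal rank is $\max_tr_t$. Let $\lambda_t$ be the smallest nonzero singular value of $\tT^{(t)}$, with $\lambda_t=\infty$ if $r_t=0$, and let $\lambda_{\min}=\min_t\lambda_t$. The slices $\tP^{(t)}$ and $\tQ^{(t)}$ of the tensors $\tP$ and $\tQ$ are the orthogonal projectors onto the ranges of $\tT^{(t)}$ and $(\tT^{(t)})^H$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

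\subsection{Model set-up}
We use the model of \cite{SLC}. The data are $Y_i=\langle\tT,\tX_i\rangle+\xi_i$ and $\tX_i$, for $i=1,\dots,n$.

\begin{assump}[sampling]\label{as:sampling}
The $\tX_i$ are independent and uniform over the $d^*$ coordinate tensors.
\end{assump}

\begin{assump}[noise]\label{as:noise}
The $\xi_i$ are i.i.d.\ and independent of the design. They are centered, have variance $\sigma^2>0$, and satisfy $\E e^{x\xi_i}\le e^{x^2\sigma^2/2}$ for all real $x$.
\end{assump}

\section{Methodology and theoretical properties}\label{sec:method}

\subsection{Estimating linear forms}
The procedure has one integer parameter $L$, of logarithmic size, and we set $J=3L$. It also uses an absolute constant $C_0$, fixed in Appendix~\ref{app:prelim}. We take $n$ to be a multiple of $2(5L+1)(J+2)$, which costs fewer than $60L^2$ discarded observations. Algorithm~\ref{alg:refine} improves a given estimate using fresh data. Algorithm~\ref{alg:main} applies it first to build initial estimators and then to produce the final one.

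\begin{algorithm}[ht]
\caption{Product retraction, $\mathsf{Refine}(\tT_-,\beta)$}\label{alg:refine}
\textbf{Input:} An estimate $\tT_-$, a number $\beta\ge0$, and disjoint folds $\mathfrak F_\star,\mathfrak F_0,\dots,\mathfrak F_J$ of size $pd^*$ each.
\begin{enumerate}
\item \emph{Debiasing.} For each fold, set $\tY_j=\tT_-+p^{-1}\sum_{i\in\mathfrak F_j}(Y_i-\langle\tT_-,\tX_i\rangle)\tX_i$.
\item \emph{Threshold.} Let $\wh\sigma_\star^2$ be the mean of $(Y_i-\langle\tT_-,\tX_i\rangle)^2$ over $\mathfrak F_\star$. Set $\delta=\beta\vee C_0\wh\sigma_\star\sqrt{dd_3L/p}$.
\item \emph{Pilot inverse.} Let $\tB_1$ minimize $\|\tB\|_{2,\infty}$ subject to $\|\tB\|\le1$ and $\|\tY_\star-\tB\tY_\star\|\le\delta$. Define $\tB_2$ in the same way with $\tY_\star\tB$ in place of $\tB\tY_\star$. Put $\wt\tT=\tB_1\tY_\star\tB_2$. Let $\tG^{(t)}$ be the pseudo-inverse of $\wt\tT^{(t)}$ after all singular values not exceeding $16\delta$ are set to zero.
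\item \emph{Product.} Set $\tT_+=\tY_0-\tY_0(\tI-\tG\tY_1)(\tI-\tG\tY_2)\cdots(\tI-\tG\tY_J)$.
\end{enumerate}
\textbf{Output:} $(\tT_+,\delta)$.
\end{algorithm}

\begin{algorithm}[ht]
\caption{Cross-fitted estimator}\label{alg:main}
\textbf{Input:} The sample, divided into halves $\mathfrak D_1$ and $\mathfrak D_2$, and the integer $L$.
\begin{enumerate}
\item \emph{Initialization.} For $a=1,2$, divide $\mathfrak D_a$ into batches $0,\dots,5L$ of $J+2$ equal folds each. Let $\tT_0=0$, and let $\delta_0$ be $2e^L$ times the root mean square of the responses in the first fold of batch $0$. For $h=1,\dots,5L$, compute $(\tT_h,\delta_h)=\mathsf{Refine}(\tT_{h-1},\delta_{h-1}/2)$ on batch $h$. Set $\wh\tT_{\init,a}=\tT_{5L}$.
\item \emph{Cross-fitting.} For $a=1,2$, divide $\mathfrak D_{3-a}$ into $J+2$ equal folds. Run $\mathsf{Refine}(\wh\tT_{\init,a},0)$ on each of the $J+2$ cyclic shifts of this list of folds.
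\item \emph{Averaging.} Let $\wh\tT$ be the mean of the $2(J+2)$ tensors returned in step~2.
\end{enumerate}
\textbf{Output:} $\wh\tT$, and the estimate $\langle\wh\tT,\tM\rangle$ for any test tensor $\tM$.
\end{algorithm}

\paragraph{The role of the product.}
Write $\tY_j=\tT+\tE_j$. Given $\tT_-$, the errors $\tE_j$ are independent and centered. Hence the mean of $\tT_+$, given $\tT_-$ and $\tG$, is exactly $\tT-\tT(\tI-\tG\tT)^J$. The noise in the product creates no bias of any order. If $\tG$ were the pseudo-inverse of $\tT$, the part of $\tT_+$ linear in the errors would be $\tE_0\tQ+\tP\tE_1(\tI-\tQ)$. Averaging over cyclic shifts turns this into the tangent-space projection of the average error.

\paragraph{The role of the pilot.}
The two semidefinite programs in Algorithm~\ref{alg:refine} are always feasible, since $\tB=\tI$ is allowed. Ties are broken by the Euclidean norm. They make $\tG$ incoherent without knowledge of the ranks or the incoherence of $\tT$.

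\subsection{Asymptotic normality of the estimator}
We need incoherence only on average over frequencies, as in \cite{ZA}.

\begin{assump}[averaged incoherence]\label{as:incoh}
The number $\nu$ satisfies
\[
\nu\ \ge\ \max\Bigl\{\|\tP\|_{2,\infty}^2,\ \|\tQ\|_{2,\infty}^2,\ \frac1{(d_1\wedge d_2)d_3}\Bigr\}.
\]
\end{assump}

\begin{assump}[choice of $L$]\label{as:L}
$L\ge\log\max\{n,\ d^*,\ \|\tT\|/\sigma\}$.
\end{assump}

Assumption~\ref{as:L} is the only place where the largest singular value enters. For a sufficiently large absolute constant $C_*\ge1$, define
\begin{equation}\label{eq:scales}
\eta=\sqrt{\frac{\nu d^*}{n}},\qquad
\tau=C_*L^{3/2}\sigma\sqrt{\frac{dd_3d^*}{n}} .
\end{equation}
Up to logarithms, $\tau$ is the spectral norm of the noise. If the diagonal entries of $\tP^{(t)}$ and $\tQ^{(t)}$ are at most $\mu^2r_t/d_1$ and $\mu^2r_t/d_2$, and $\tT\neq0$, one can take $\eta^2=\mu^2d\sum_tr_t/n$. Thus $\eta^2$ is essentially the number of parameters per observation.

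The weakness of frequency $t$ is measured by
\[
\epsilon_t=1\wedge\frac{\tau}{\lambda_t},\qquad
w_t=\text{the largest singular value of $\tT^{(t)}$ that is at most $\tau$},
\]
with $w_t=0$ if there is no such value. For a deterministic test tensor $\tM$, let
\[
\tM_\tT=\tM\tQ+\tP\tM(\tI-\tQ),\qquad s_\tM=\|\tM_\tT\|_\F .
\]
The tensor $\tM_\tT$ is the projection of $\tM$ onto the tangent space at $\tT$ of the manifold of tensors with ranks $(r_t)$. Under Gaussian noise the Fisher information is $n/(\sigma^2d^*)$ times the Euclidean metric. So $\sigma^2s_\tM^2d^*/n$ is the Cram\'er--Rao variance on this manifold, as in \cite{MX}. Finally, define two averages over frequencies:
\begin{equation}\label{eq:rho}
\rho_\tM^2=\frac{1}{d_3s_\tM^2}\sum_t\epsilon_t^2\Bigl(\|\tM_\tT^{(t)}\|_\F^2+\frac{r_t}{d}\|\tM^{(t)}\|_\F^2\Bigr),
\qquad
b_\tM=\frac1{d_3}\sum_tw_t\,\|(\tP\tM\tQ)^{(t)}\|_* .
\end{equation}
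Let $b_{\max}$ be the maximum of $b_\tM$ over coordinate tensors $\tM$. Both $b_\tM$ and $b_{\max}$ vanish if $\lambda_{\min}>\tau$.

\begin{theorem}[accuracy of the initialization]\label{thm:init}
Let Assumptions~\ref{as:sampling}, \ref{as:noise}, \ref{as:incoh} and \ref{as:L} hold, and let $L^{3/2}\eta\le c$. For each $a$, with probability at least $1-n^{-2}$,
\[
\|\wh\tT_{\init,a}-\tT\|\le\tau,\qquad
\|\wh\tT_{\init,a}-\tT\|_{\max}\le C\bigl(L^{3/2}\eta\,\sigma+b_{\max}\bigr).
\]
\end{theorem}

\begin{theorem}[rate of convergence to normality]\label{thm:norm}
Let Assumptions~\ref{as:sampling}, \ref{as:noise}, \ref{as:incoh} and \ref{as:L} hold. For every $\tM$ with $s_\tM>0$,
\begin{equation}\label{eq:main}
\sup_{x\in\mathbb R}\left|\PP\left(\frac{\langle\wh\tT,\tM\rangle-\langle\tT,\tM\rangle}{\sigma s_\tM\sqrt{d^*/n}}\le x\right)-\Phi(x)\right|\le CR,
\end{equation}
where $\Phi$ is the standard normal distribution function, $R=R_1+R_2+R_3+R_4$, and
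\[
R_1=L^2\eta,\qquad R_2=L\rho_\tM,\qquad
R_3=\frac{b_\tM}{\sigma s_\tM\sqrt{d^*/n}},\qquad R_4=\frac{\sqrt L\,b_{\max}}{\sigma}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:norm}. The term $R_1$ comes from sampling, and $R_2$ from estimating the singular subspaces. Components below the noise level contribute the bias $R_3$, and they affect the initialization through $R_4$. The proof also applies to any other initial estimators, computed from the same halves, with entrywise error at most $\gamma\sigma$. Then $R_4$ is replaced by $\gamma\sqrt L$ plus their failure probability.

To compare with \cite{SLC}, suppose that the tubal rank is at most $r$ and that, for some $\mu\ge1$ and $0<\alpha_\tM\le1$,
\begin{gather}
\max_{t,i}\|\tP^{(t)}e_i\|^2\le\frac{\mu^2r}{d_1},\qquad
\max_{t,i}\|\tQ^{(t)}e_i\|^2\le\frac{\mu^2r}{d_2},\label{eq:incoh}\\
s_\tM\ge\alpha_\tM\|\tM\|_\F\sqrt{r/(d_1\wedge d_2)}.\label{eq:align}
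\end{gather}
When all slices have rank $r$, these follow from \cite[Assumptions 3.3 and 3.4]{SLC}.

\begin{corollary}[asymptotic normality]\label{cor:norm}
Let Assumptions~\ref{as:sampling}, \ref{as:noise} and \ref{as:L} hold, together with \eqref{eq:incoh} and \eqref{eq:align}.
\begin{enumerate}
\item[(a)] For every such $\tM$, the left side of \eqref{eq:main} is at most $C$ times \eqref{eq:new}.
\item[(b)] Let $\tM$ be a coordinate tensor. Suppose that $\lambda_t\ge\theta\tau$, where $\theta>1$, for all but $k$ frequencies. Then the left side of \eqref{eq:main} is at most
\[
C\left(L^2\mu\sqrt{\frac{rdd_3}{n}}+\frac{\mu L}{\alpha_\tM\theta}
+\frac{\mu^2\sqrt r\,L^{3/2}}{\alpha_\tM}\cdot\frac{k}{\sqrt{d_3}}\right).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\nu=\mu^2r/(d_1\wedge d_2)$, so that $\eta=\mu\sqrt{rdd_3/n}$. Part (a) is trivial unless $\lambda_{\min}>\tau$. In that case $R_3=R_4=0$ and $\rho_\tM^2\le(1+\alpha_\tM^{-2})\tau^2/\lambda_{\min}^2$.

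In (b) we have $\|\tM_\tT^{(t)}\|_\F^2\le2\nu$, $\|\tM^{(t)}\|_\F=1$ and $s_\tM\ge\alpha_\tM\sqrt\nu/\mu$. Hence $\rho_\tM^2\le3(\mu/\alpha_\tM)^2(\theta^{-2}+k/d_3)$. At most $k$ of the $w_t$ are nonzero, so
\begin{equation}\label{eq:bmax}
b_{\max}\le\frac{k\tau}{d_3}\cdot\frac{\mu^2r}{\sqrt{d_1d_2}}
=C_*L^{3/2}\sigma\eta\cdot\frac{\mu\sqrt r\,k}{\sqrt{d_3}} .
\end{equation}
Insert these bounds into $R$, using $\sqrt k\le k$ and assuming, as we may, that $R_1\le1$.
\end{proof}

\subsection{Inferences about linear forms}
As in \cite{SLC}, we estimate the noise variance from cross-fitted residuals:
\[
\wh\sigma^2=\frac1n\sum_{a=1}^2\sum_{i\in\mathfrak D_{3-a}}\bigl(Y_i-\langle\wh\tT_{\init,a},\tX_i\rangle\bigr)^2 .
\]
To estimate $s_\tM$, take $\tG,\tY_1,\dots,\tY_J$ from the first call in step~2 of Algorithm~\ref{alg:main}, and set
\[
\Gamma=(\tI-\tG\tY_1)\cdots(\tI-\tG\tY_J),\quad
\Gamma'=(\tI-\tY_J\tG)\cdots(\tI-\tY_1\tG),\quad
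\wh s_\tM=\|\tM-\Gamma'^\dagger\tM\Gamma^\dagger\|_\F .
\]

\begin{theorem}[normal approximation with estimated variance]\label{thm:infer}
Theorem~\ref{thm:norm} and Corollary~\ref{cor:norm} remain true with $\wh\sigma\wh s_\tM$ in place of $\sigma s_\tM$ on the left side of \eqref{eq:main}.
\end{theorem}

\begin{corollary}[confidence interval]
Under the assumptions of Theorem~\ref{thm:norm}, for every $\alpha\in(0,1)$ the interval
\[
\langle\wh\tT,\tM\rangle\pm\Phi^{-1}(1-\alpha/2)\,\wh\sigma\,\wh s_\tM\sqrt{d^*/n}
\]
covers $\langle\tT,\tM\rangle$ with a probability that differs from $1-\alpha$ by at most $CR$.
\end{corollary}

\subsection{The cost of weak frequencies}
We now ask how many weak frequencies any method can tolerate. Let $d_1=d_2=d\ge r$ and $\mu\ge2$, and let the noise be Gaussian with known variance. Fix $L\ge\log(n\vee d^*)$. For $0\le k\le d_3$, let $\Theta_k$ consist of the tensors of tubal rank at most $r$ that satisfy \eqref{eq:incoh}, have $\|\tT\|\le e^L\sigma/3$, and have $\sv_r(\tT^{(t)})>4\tau$ for all but at most $k$ frequencies. Put
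\[
\psi_k=\sigma\sqrt{\frac dn}\,\Bigl(\sqrt{d_3}+k\wedge\sqrt{kd}\Bigr).
\]

\begin{theorem}[minimax rate]\label{thm:minimax}
There are $c',C'>0$, depending only on $r$ and $\mu$, such that the following holds under Assumption~\ref{as:sampling} whenever $\psi_k\le c'\sigma L^{-3/2}$.
\begin{enumerate}
\item[(a)] Some estimator $\check\tT$ satisfies $\PP(\|\check\tT-\tT\|_{\max}>C'L^{3/2}\psi_k)\le2n^{-2}$ for all $\tT\in\Theta_k$.
\item[(b)] For every estimator $\check T$ there is $\tT\in\Theta_k$ with $\PP(|\check T-\tT(1,1,1)|\ge c\psi_k)\ge1/4$.
\end{enumerate}
\end{theorem}

Thus the shortest fixed-length entrywise intervals with, say, $95\%$ coverage throughout $\Theta_k$ have length $\psi_k$ up to logarithms. Weak frequencies leave the rate unchanged exactly until $k$ reaches the order $\sqrt{d_3}\vee(d_3/d)$, again up to logarithms. For $d_3\le d^2$, the number allowed by Corollary~\ref{cor:norm}(b) is therefore nearly the largest possible.

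The lower bound also concerns the signal strength. Take $r=1$ and $4\vee\sqrt{d_3}\ll k\le d$. The tensors in Step~3 of Appendix~\ref{app:minimax} then have rank one at every frequency, flat singular vectors, and $\lambda_{\min}=\sigma d_3d^{3/2}/(80\sqrt n)$. No estimator attains the Cram\'er--Rao order $\sigma\sqrt{dd_3/n}$ uniformly over them. Hence the signal requirement in \eqref{eq:new} cannot be lowered in general by more than its logarithmic factor.

\section{Conclusion and Discussion}\label{sec:conclusion}
Efficient inference under low tubal rank needs the signal to exceed the spectral noise level only by logarithmic factors. For entries it tolerates a growing number of frequencies at which even this fails.

Our results concern Algorithm~\ref{alg:main}, and we do not claim that the truncated decomposition of \cite{SLC} satisfies the same bounds. Our powers of the logarithm are larger, so \eqref{eq:old} can be the smaller bound when $d_3$, $\kappa_0$ and $\|\tM\|_{\ell_1}/\|\tM\|_\F$ are all bounded. The procedure uses many folds and solves semidefinite programs, and we have not studied it numerically. A version without repeated sample splitting, and the exact logarithms in Theorem~\ref{thm:minimax}, remain open.

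\appendix

\section{Appendix Preliminaries}\label{app:prelim}

\paragraph{Norm inequalities.}
We have $\langle\tA\tE\tB,\tM\rangle=\langle\tE,\tA^\dagger\tM\tB^\dagger\rangle$, $\|\tA\tB\|_\F\le\|\tA\|\|\tB\|_\F$ and $\|\tA\|_{\max}\le\|\tA\|$. The coordinate tensor at $(i_1,i_2,i_3)$ has Fourier slices $\omega^{(t-1)(i_3-1)}e_{i_1}e_{i_2}^\top$. Fourier inversion and the Cauchy--Schwarz inequality give $|(\tA\tB)(i_1,i_2,i_3)|\le\|\te_{i_1}^{\,\dagger}\tA\|_\F\|\tB\te_{i_2}\|_\F$. Call $\tR$ \emph{flat} if $\|\tR\|_{2,\infty}\le2\sqrt\nu$. Then
\begin{equation}\label{eq:flat}
\|\tA\|_{\max}\le2\sqrt\nu\,\|\tA\|_\F\qquad\text{if $\tA=\tR\tA$ or $\tA=\tA\tR$ with $\tR$ flat.}
\end{equation}
Define $\|\tZ\|_\nu=\max\{\|\tZ\|,\ \nu^{-1/2}\|\tZ\|_{2,\infty},\ \nu^{-1}\|\tZ\|_{\max}\}$. The same inequalities give
\begin{equation}\label{eq:prod}
\|\tA\tB\|_\nu\le\Bigl(\|\tA\|\vee\nu^{-1/2}\max_i\|\te_i^{\,\dagger}\tA\|_\F\Bigr)
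\Bigl(\|\tB\|\vee\nu^{-1/2}\max_i\|\tB\te_i\|_\F\Bigr).
\end{equation}

\paragraph{Scales for one fold.}
For a fold of size $pd^*$, put
\[
\eta_p=\sqrt{\nu L/p},\qquad\tau_p=\sigma\sqrt{dd_3L/p},\qquad
\Delta(\tZ)=\tau_p+\sqrt{L/p}\,\|\tZ\|_{2,\infty}+(L/p)\|\tZ\|_{\max}.
\]
We always have $\eta_p\le c$ below. Since $\nu d^*\ge\nu dd_3\ge1$, this implies $L/p\le dd_3$ and $pd^*\ge L/c^2$. In particular, $n$ and $L$ may be taken larger than any given absolute constant. It also implies
\begin{equation}\label{eq:Delta}
\Delta(\tZ)\le\tau_p\bigl(1+2\|\tZ\|_{\max}/\sigma\bigr),\qquad
\Delta(\tZ)\le\tau_p+2\eta_p\|\tZ\|_\nu .
\end{equation}

\begin{lemma}[concentration]\label{lem:conc}
Let $\eta_p\le c$. Let $\tZ,\tA,\tG,\tR$ be deterministic, with $\tR$ square and flat. On a fold of size $pd^*$, put $z_i=\langle\tZ,\tX_i\rangle$ and
\[
\tE=\frac1p\sum_i(\xi_i+z_i)\tX_i-\tZ,\qquad
\wh\sigma_\star^2=\frac1{pd^*}\sum_i(\xi_i+z_i)^2,\qquad\bar\sigma=\sigma+\|\tZ\|_{\max}.
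\]
For an absolute constant $C_1\ge1$, each of the following holds with probability at least $1-e^{-20L}$.
\begin{enumerate}
\item[(a)] $\|\tE\|\le C_1\Delta(\tZ)$.
\item[(b)] $\|\tR\tE\te_i\|_\F\le C_1\sqrt\nu\,\Delta(\tZ)$ for a given $i$. The same holds for $\|\te_i^{\,\dagger}\tE\tR\|_\F$.
\item[(c)] $|\langle\tE,\tA\rangle|\le C_1\bar\sigma\bigl(\sqrt{L/p}\,\|\tA\|_\F+(L/p)\|\tA\|_{\max}\bigr)$.
\item[(d)] $\|\tG\tE\tA\|_\F^2\le C_1^2\bar\sigma^2(L/p)\sum_t\|\tG^{(t)}\|_\F^2\|\tA^{(t)}\|_\F^2$, if $\tG,\tA\in\mathbb R^{d_2\times d_1\times d_3}$ and $\tG=\tG\tR$.
\item[(e)] $\sigma/2\le\wh\sigma_\star\le C_1\sigma\Delta(\tZ)/\tau_p$.
\end{enumerate}
\end{lemma}

We take $C_0=6C_1$ in Algorithm~\ref{alg:refine}.

\begin{proof}
Let $\Psi$ be a real-linear map from tensors to complex matrices whose two dimensions sum to at most $2d^*$. Let $\mathsf H(\tX)=\bigl(\begin{smallmatrix}0&\Psi(\tX)\\ \Psi(\tX)^H&0\end{smallmatrix}\bigr)$. With $\tX$ ranging over coordinate tensors, put
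\[
V=\Bigl\|\sum_\tX(\sigma^2+\langle\tZ,\tX\rangle^2)\mathsf H(\tX)^2\Bigr\|,\qquad B=\max_\tX\|\Psi(\tX)\| .
\]
We first show that, with the stated probability,
\begin{equation}\label{eq:bern}
\|\Psi(\tE)\|\le C\bigl(\sqrt{VL/p}+\bar\sigma BL/p\bigr).
\end{equation}
Let $S_i=(\xi_i+z_i)\mathsf H(\tX_i)$. For $q\ge2$ we have $S_i^q\preceq|\xi_i+z_i|^qB^{q-2}\mathsf H(\tX_i)^2$, and $\E|\xi_i+z|^q\le q!\,C^q(\sigma+|z|)^q$ for fixed $z$. Hence, for $0<u\le c/(\bar\sigma B)$,
\[
\log\E e^{uS_i}\preceq\E e^{uS_i}-I\preceq u\,\E S_i+Cu^2(V/d^*)I .
\]
For independent Hermitian matrices $N_i$, the largest eigenvalue of $\sum_iN_i$ is at least $x$ with probability at most $e^{-ux}\operatorname{tr}\exp(\sum_i\log\E e^{uN_i})$ \cite[Theorem~3.6]{Tropp12}. Apply this to the $S_i$ and the deterministic summand $-\sum_i\E S_i$. It gives $\PP(p\|\Psi(\tE)\|\ge x)\le2d^*\exp(-ux+Cu^2pV)$. The choices $u=\sqrt{L/(pV)}\wedge c/(\bar\sigma B)$ and $x=CL/u$ prove \eqref{eq:bern}.

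For (a), let $\Psi(\tX)$ be the block diagonal matrix of Fourier slices. Then $B=1$ and $V\le\sigma^2dd_3+\|\tZ\|_{2,\infty}^2$. Also $\sigma L/p\le\tau_p$.

In (b)--(d), regard the tensor or scalar in question as a column vector, so that $V\le\sum_\tX(\sigma^2+\langle\tZ,\tX\rangle^2)\|\Psi(\tX)\|^2$. For (b), the coordinate tensor at $(i_1,i_2,i_3)$ has $\|\tR\tX\te_i\|_\F=\|\tR\te_{i_1}\|_\F\mathbf 1\{i_2=i\}$. Thus $B\le2\sqrt\nu$ and $V\le4\nu(\sigma^2dd_3+\|\tZ\|_{2,\infty}^2)$. For (c), $B=\|\tA\|_{\max}$ and $V\le\bar\sigma^2\|\tA\|_\F^2$. For (d), denote the sum over $t$ in the statement by $\Sigma$. We have
\[
\|\tG\tX\tA\|_\F^2=\frac1{d_3}\sum_t\|\tG^{(t)}e_{i_1}\|^2\|e_{i_2}^\top\tA^{(t)}\|^2 .
\]
Summing over $\tX$ gives $V\le\bar\sigma^2\Sigma$. Flatness gives $\|\tR^{(t)}e_{i_1}\|^2\le4\nu d_3$, so $B^2\le4\nu\Sigma$. Now use $\eta_p\le1$.

For (e), write $n_0=pd^*\ge L/c^2$. The scalar Bernstein inequality gives
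\[
\frac{\sigma^2}2\le\frac1{n_0}\sum_i\xi_i^2\le2\sigma^2,\qquad
\frac1{n_0}\sum_iz_i^2\le\frac{2\|\tZ\|_\F^2}{d^*}+\frac{CL\|\tZ\|_{\max}^2}{n_0}.
\]
The upper bound follows because $\|\tZ\|_\F^2/d^*\le\|\tZ\|_{2,\infty}^2/(dd_3)$ and $n_0\ge pdd_3$. Given the design, sub-Gaussianity yields $|\sum_i\xi_iz_i|\le C\sigma(L\sum_iz_i^2)^{1/2}$. Hence $n_0\wh\sigma_\star^2\ge\sum_i\xi_i^2-C\sigma^2L\ge n_0\sigma^2/4$. The constants can be chosen so that each of these three events fails with probability at most $e^{-20L}/3$.
\end{proof}

\section{Product Representation}\label{app:rep}
This section is deterministic. Consider one call of Algorithm~\ref{alg:refine}, and put $\tE_j=\tY_j-\tT$, $\tD=\wt\tT-\tT$, $\wt\tP=\wt\tT\tG$ and $\wt\tQ=\tG\wt\tT$. The slices of $\wt\tP$ and $\wt\tQ$ are orthogonal projectors, and $\tG=\wt\tQ\tG\wt\tP$. Define $\chi_t=4\delta\|\tG^{(t)}\|\le1/4$ and
\[
\Gamma_j=(\tI-\tG\tY_j)\cdots(\tI-\tG\tY_J),\quad\Pi_j=\tI-\Gamma_j,\quad
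\Lambda_j=\tT(\tI-\tG\tT)^{j-1}\tG,\quad\tW=\tT(\tI-\tG\tT)^J,
\]
with $\Gamma_{J+1}=\tI$. Iterating $\Gamma_j=(\tI-\tG\tT)\Gamma_{j+1}-\tG\tE_j\Gamma_{j+1}$ gives
\begin{equation}\label{eq:tele}
\Gamma_1=(\tI-\tG\tT)^J-\sum_{j=1}^J(\tI-\tG\tT)^{j-1}\tG\tE_j\Gamma_{j+1}.
\end{equation}
Since $\tT_+=(\tT+\tE_0)(\tI-\Gamma_1)$, we obtain the exact identity
\begin{equation}\label{eq:rep}
\tT_+-\tT=-\tW+\tE_0\Pi_1+\sum_{j=1}^J\Lambda_j\tE_j\Gamma_{j+1}.
\end{equation}
In each term, the factors multiplying $\tE_j$ do not depend on the fold $\mathfrak F_j$. Also, $\tG\wt\tT\tG=\tG$ implies
\begin{equation}\label{eq:power}
(\tI-\tG\tT)^{j-1}\tG=\tG(\tD\tG)^{j-1}=(\tG\tD)^{j-1}\tG .
\end{equation}

\begin{lemma}\label{lem:rep}
Suppose that $\delta>0$ and $\|\tE_\star\|\le\delta$.
\begin{enumerate}
\item[(a)] $\|\tD\|\le3\delta$, $\operatorname{rank}\tG^{(t)}\le r_t$, and $\wt\tP,\wt\tQ$ are flat. Moreover, $\|\tT\tG\|\vee\|\tG\tT\|\le2$.
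\item[(b)] $\Lambda_j=\tP\Lambda_j\wt\tP$, $\|(\Lambda_1-\wt\tP)^{(t)}\|\le\chi_t$ and $\|\Lambda_j^{(t)}\|\le2\chi_t^{j-1}$.
\item[(c)] If $\|\tE_j\|\le\delta$ for all $j$, then $\Pi_j=\wt\tQ\Pi_j$, $\|\Gamma_j\|\le4/3$ and $\|(\Pi_j-\wt\tQ)^{(t)}\|\le2\chi_t$ for $1\le j\le J$.
\item[(d)] If $19\delta\le\tau$, then $\chi_t$, $\|(\wt\tP-\tP)^{(t)}\|$ and $\|(\wt\tQ-\tQ)^{(t)}\|$ are at most $\epsilon_t$.
\item[(e)] $\tW=\tP\tW\tQ$ and $\|\tW\|\le C\delta$. If $19\delta\le\tau$, then $\|\tW^{(t)}\|\le8w_t+C4^{-J}\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The tensors $\tP$ and $\tQ$ are feasible in the two programs, so $\|\tB_1\|_{2,\infty}\vee\|\tB_2\|_{2,\infty}\le\sqrt\nu$. The constraints give $\|\wt\tT-\tY_\star\|\le2\delta$, whence $\|\tD\|\le3\delta$. The rank bound follows from Weyl's inequality. We have $\wt\tP=\tB_1(\tY_\star\tB_2\tG)$, where
\[
\|\tY_\star\tB_2\tG\|\le\|\wt\tT\tG\|+\|\tY_\star-\tB_1\tY_\star\|\|\tG\|\le2 .
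\]
As $\wt\tP$ is self-adjoint, it is flat. The argument for $\wt\tQ$ is symmetric. Finally, $\tT\tG=\wt\tP-\tD\tG$ and $\tG\tT=\wt\tQ-\tG\tD$.

(b) By \eqref{eq:power}, $\Lambda_j=\tT\tG(\tD\tG)^{j-1}$, and $\|(\tD\tG)^{(t)}\|\le\chi_t$.

(c) We have $\Pi_j=\tG\tY_j+(\tI-\tG\tY_j)\Pi_{j+1}$, so $\Pi_j=\wt\tQ\Pi_j$ by downward induction. With $\tA_j=\tG(\wt\tT-\tY_j)$, it follows that
\begin{equation}\label{eq:rec}
\Pi_j=\tG\tY_j+\tA_j\Pi_{j+1}=\wt\tQ-\tA_j\Gamma_{j+1},\qquad\|\tA_j^{(t)}\|\le\chi_t\le\tfrac14 .
\end{equation}
Thus $\|\Gamma_j\|\le1+\|\Gamma_{j+1}\|/4$, which proves both bounds.

(d) This is immediate if $\epsilon_t=1$ or $r_t=0$. Otherwise $\lambda_t>19\delta$. By Weyl's inequality, exactly $r_t$ singular values of $\wt\tT^{(t)}$ are retained, and all are at least $\lambda_t/2$. Hence $\chi_t\le8\delta/\lambda_t\le\epsilon_t$. The projectors $\wt\tP^{(t)}$ and $\tP^{(t)}$ have equal rank, so their distance is the norm of $((\tI-\tP)\wt\tP)^{(t)}=((\tI-\tP)\tD\tG)^{(t)}$. This is at most $\chi_t$. The same argument applies to $\wt\tQ$.

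(e) The first claim follows from $\tW=\tT(\tI-\tG\tT)^J=(\tI-\tT\tG)^J\tT$. Fix $t$ and denote the slices by $T,G,D,W$. Put $A=GD$, $N=I-\wt\tQ^{(t)}$ and $F=(I-A)^{-1}$. Then
\[
I-GT=N+A,\quad NA=0,\quad NF=N,\quad\|A\|\le\tfrac14,\quad\|F\|\le\tfrac43,\quad\|TA\|\le6\delta .
\]
Consequently $(N+A)^J=\sum_{l<J}A^lN+A^J=FN+A^J(I-FN)$. So $W$ differs from $W_\infty=TFN$ by at most $C4^{-J}\delta$. Since $\|TN\|\le16\delta+3\delta$, we have
\[
w:=\|W_\infty\|\le\|TN\|+\|TAFN\|\le27\delta .
\]

Let $q=\operatorname{rank}G$. Weyl's inequality gives $\sv_{q+1}(T)\le19\delta$, so $\sv_{q+1}(T)\le w_t$ when $19\delta\le\tau$. It remains to show that $w\le8\sv_{q+1}(T)$, and we may assume $w>0$. Choose unit vectors $x,y$ with $Ny=y$ and $W_\infty y=wx$. Then $Gx=0$, because $GW_\infty=(I-A-N)FN=0$.

The vectors $u=v+zFy$, with $Nv=0$ and $z\in\mathbb C$, form a space of dimension $q+1$, since $NFy=y$. For such a vector, $Tu=Tv+zwx$ and $GTu=(I-A)v$. Therefore $v=FGTu$ and $\|v\|\le\|Tu\|/(12\delta)$. Also $\|TFG\|\le\|TG\|+\|TAFG\|\le3$, so $\|Tv\|\le3\|Tu\|$ and $|z|w\le4\|Tu\|$. Hence
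\[
\|u\|\le\Bigl(\frac1{12\delta}+\frac{16}{3w}\Bigr)\|Tu\|\le\frac8w\|Tu\| .
\]
The Courant--Fischer principle gives $\sv_{q+1}(T)\ge w/8$.
\end{proof}

Part (e) needs no gap in the spectrum near the threshold. This is why the singular values of $\tT$ can be arbitrary.

\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}
Write $s=s_\tM$ and $\rho=\rho_\tM$. We may assume that $R$ is smaller than a suitable absolute constant. We use the following lemma, proved in Appendix~\ref{app:step}.

\begin{lemma}[one call]\label{lem:step}
Let $\tT_-$ and $\beta$ be deterministic, and put $\tZ=\tT-\tT_-$. Suppose that $\eta_p\le c$ and $C_1\Delta(\tZ)\le\beta\vee3C_1\tau_p$. With probability at least $1-e^{-10L}$,
\begin{gather}
\tau_p\le\delta\le\beta\vee C\Delta(\tZ),\qquad\|\tE_j\|\le\delta\quad(j=\star,0,\dots,J),\label{eq:step1}\\
\|\tT-\tT_+\|_\nu\le C_2\delta,\qquad
\|\tT-\tT_+\|_{\max}\le\|\tW\|_{\max}+C\eta_p(\sigma+\|\tZ\|_{\max}),\label{eq:step2}
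\end{gather}
where $C_2\ge1$ is an absolute constant.
\end{lemma}

\paragraph{Step 1: The cross-fitted calls.}
By Theorem~\ref{thm:init}, proved in Appendix~\ref{app:init}, with probability at least $1-2n^{-2}$ both errors $\tZ_a=\tT-\wh\tT_{\init,a}$ satisfy
\[
\|\tZ_a\|_{\max}\le\gamma\sigma,\qquad\gamma:=C(L^{3/2}\eta+b_{\max}/\sigma)\le1 .
\]
Fix $a$ and condition on a value of $\mathfrak D_a$ for which this bound holds. Consider one call in step~2 of Algorithm~\ref{alg:main}. Its folds satisfy $L/p\le10L^2d^*/n$, so $\eta_p\le4L\eta$. By \eqref{eq:Delta}, $\Delta(\tZ_a)\le3\tau_p$. Lemma~\ref{lem:step} applies with $\beta=0$ and gives $\tau_p\le\delta\le C\tau_p\le\tau/19$, provided $C_*$ is large. All parts of Lemma~\ref{lem:rep} are then available.

By \eqref{eq:rep},
\begin{equation}\label{eq:dec}
\langle\tT_+-\tT,\tM\rangle=\langle\tE_0,\tM\tQ\rangle+\langle\tE_1,\tP\tM(\tI-\tQ)\rangle
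+\sum_{j=0}^J\langle\tE_j,\tK_j\rangle-\langle\tW,\tM\rangle,
\end{equation}
where
\[
\tK_0=\tM\Pi_1^\dagger-\tM\tQ,\qquad
\tK_1=\Lambda_1^\dagger\tM\Gamma_2^\dagger-\tP\tM(\tI-\tQ),\qquad
\tK_j=\Lambda_j^\dagger\tM\Gamma_{j+1}^\dagger\quad(j\ge2).
\]
Whenever Lemma~\ref{lem:conc} is applied to $\tE_j$ below, we condition on all other folds of the call. The resulting inequality involves norms of the coefficient tensors, which we then bound on the event \eqref{eq:step1}. There are $O(L^2)$ such applications, so the total failure probability is $O(n^{-2})$.

\paragraph{Step 2: The centered remainders.}
We first prove
\begin{equation}\label{eq:K0}
\|\tK_0\|_\F=\|(\Pi_1-\tQ)\tM^\dagger\|_\F\le C\rho s .
\end{equation}
Let $\bar\Pi=\tI-(\tI-\tG\tT)^J$, and note that $\bar\Pi=\bar\Pi\tQ$. Lemma~\ref{lem:rep}(c), with $\tE_1=\dots=\tE_J=0$, and Lemma~\ref{lem:rep}(d) give $\|(\bar\Pi-\tQ)^{(t)}\|\le3\epsilon_t$. Both $\|(\tM\tQ)^{(t)}\|_\F$ and $\|(\tP\tM)^{(t)}\|_\F$ are at most $\|\tM_\tT^{(t)}\|_\F$. Therefore
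\[
\|(\bar\Pi-\tQ)\tM^\dagger\|_\F=\|(\bar\Pi-\tQ)\tQ\tM^\dagger\|_\F\le3\rho s .
\]
By \eqref{eq:tele} and \eqref{eq:power}, $\Pi_1-\bar\Pi=\sum_j(\tG\tD)^{j-1}\tG\tE_j\Gamma_{j+1}$. Apply Lemma~\ref{lem:conc}(d) with $\tR=\wt\tP$ and $\tA=\Gamma_{j+1}\tM^\dagger$. Since $\|\tG^{(t)}\|_\F^2\le r_t\epsilon_t^2/\delta^2$ and $\sigma^2L/p=\tau_p^2/(dd_3)$, we get
\[
\|\tG\tE_j\Gamma_{j+1}\tM^\dagger\|_\F^2\le\frac{C\tau_p^2}{\delta^2}\cdot\frac1{d_3}\sum_t\epsilon_t^2\,\frac{r_t}d\|\tM^{(t)}\|_\F^2\le C\rho^2s^2 .
\]
Summing with $\|\tG\tD\|\le1/4$ proves \eqref{eq:K0}.

For $j\ge1$ we have $\Lambda_j^\dagger\tM=\Lambda_j^\dagger\tP\tM$. In particular,
\[
\tK_1=(\Lambda_1-\tP)^\dagger\tP\tM\Gamma_2^\dagger+\tP\tM(\tQ-\Pi_2)^\dagger .
\]
Parts (b)--(d) of Lemma~\ref{lem:rep} now give $\|\tK_j^{(t)}\|_\F\le C4^{-j}\epsilon_t\|\tM_\tT^{(t)}\|_\F$ for every $j\ge1$. Hence $\|\tK_j\|_\F\le C4^{-j}\rho s$ for $0\le j\le J$.

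By its definition, $\tK_j$ is a sum of at most two tensors. Each has Euclidean norm at most $C4^{-j}s$, and each is unchanged under multiplication on one side by one of the flat tensors $\tP,\tQ,\wt\tP,\wt\tQ$. So \eqref{eq:flat} gives $\|\tK_j\|_{\max}\le C4^{-j}\sqrt\nu\,s$. As $\tK_j$ does not depend on $\mathfrak F_j$, Lemma~\ref{lem:conc}(c) yields
\begin{equation}\label{eq:remK}
\sum_{j=0}^J|\langle\tE_j,\tK_j\rangle|\le C\sigma s\bigl(\rho\sqrt{L/p}+\sqrt\nu\,L/p\bigr)
\le C\sigma s\sqrt{d^*/n}\,(R_2+R_1).
\end{equation}

\paragraph{Step 3: The bias.}
Use Lemma~\ref{lem:rep}(e) and $\|(\tP\tM\tQ)^{(t)}\|_*\le\sqrt d\,\|\tM_\tT^{(t)}\|_\F$ to obtain
\begin{equation}\label{eq:remW}
|\langle\tW,\tM\rangle|\le\frac1{d_3}\sum_t\|\tW^{(t)}\|\,\|(\tP\tM\tQ)^{(t)}\|_*\le8b_\tM+C4^{-J}\delta\sqrt d\,s .
\end{equation}
We have $\delta\le CL\sigma\sqrt{dd_3d^*/n}$, $d\sqrt{d_3}\le e^L$ and $4^{-J}\le e^{-4L}$. So the last term is at most $Cn^{-2}\sigma s\sqrt{d^*/n}$.

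\paragraph{Step 4: Normal approximation.}
Over the cyclic shifts, every fold occupies position $0$ once and position $1$ once. The first two terms of \eqref{eq:dec}, averaged over all $2(J+2)$ calls, therefore equal
\begin{equation}\label{eq:lead}
\frac{d^*}n\sum_{i=1}^n\xi_i\langle\tX_i,\tM_\tT\rangle
+\frac12\sum_{a=1}^2\Bigl\langle\frac{2d^*}n\sum_{i\in\mathfrak D_{3-a}}\langle\tZ_a,\tX_i\rangle\tX_i-\tZ_a,\ \tM_\tT\Bigr\rangle .
\end{equation}
By \eqref{eq:flat}, $\|\tM_\tT\|_{\max}\le4\sqrt\nu\,s$. Given $\mathfrak D_a$, the scalar Bernstein inequality bounds the $a$th inner product by $C\gamma\sigma s\sqrt{d^*/n}\,(\sqrt L+L\eta)$, with probability at least $1-n^{-2}$. Note that $\gamma\sqrt L\le C(R_1+R_4)$.

Let $S_0$ be the first sum in \eqref{eq:lead} divided by $\sigma s\sqrt{d^*/n}$. It is a sum of i.i.d.\ centered variables and has variance one. Moreover, $\E|\xi_i\langle\tX_i,\tM_\tT\rangle|^3\le C\sigma^3\sqrt\nu\,s^3/d^*$. The Berry--Esseen theorem gives $\sup_x|\PP(S_0\le x)-\Phi(x)|\le C\eta$.

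By \eqref{eq:dec}--\eqref{eq:lead}, the statistic in \eqref{eq:main} differs from $S_0$ by at most $C(R+n^{-2})$, outside an event of probability $Cn^{-2}$. Since $\Phi$ is Lipschitz and $n^{-1/2}\le\eta\le R$, the theorem follows.\qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Lemma~\ref{lem:conc}(e) and $C_0=6C_1$ give $\beta\vee3C_1\tau_p\le\delta\le\beta\vee C\Delta(\tZ)$. In particular $\delta\ge C_1\Delta(\tZ)$, and Lemma~\ref{lem:conc}(a) completes \eqref{eq:step1}. The tensors $\wt\tP$ and $\wt\tQ$ depend only on $\mathfrak F_\star$ and are flat when $\|\tE_\star\|\le\delta$. Conditioning on that fold, Lemma~\ref{lem:conc}(b) gives
\[
\|\wt\tP\tE_j\te_i\|_\F\le\sqrt\nu\,\delta,\qquad\|\te_i^{\,\dagger}\tE_j\wt\tQ\|_\F\le\sqrt\nu\,\delta
\qquad\text{for all $i$ and $0\le j\le J$.}
\]
It follows that $\|\tG\tY_j\te_i\|_\F\le\|\tG\tT\|\|\tQ\te_i\|_\F+\|\tG\|\sqrt\nu\,\delta\le3\sqrt\nu$. Downward induction in \eqref{eq:rec} gives $\|\Pi_j\te_i\|_\F\le4\sqrt\nu$. Writing $\Gamma_{j+1}=\tI-\Pi_{j+1}$, we then have $\|\wt\tP\tE_j\Gamma_{j+1}\te_i\|_\F\le5\sqrt\nu\,\delta$.

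Factor the terms of \eqref{eq:rep} as
\[
\tW=\tP\cdot(\tW\tQ),\qquad\tE_0\Pi_1=(\tE_0\wt\tQ)\cdot\Pi_1,\qquad
\Lambda_j\tE_j\Gamma_{j+1}=(\tP\Lambda_j)\cdot(\wt\tP\tE_j\Gamma_{j+1}).
\]
By \eqref{eq:prod}, their $\|\cdot\|_\nu$ norms are at most $C\delta$, $4\delta$ and $10\cdot4^{1-j}\delta$. This proves the first bound in \eqref{eq:step2}.

For the second bound, let $\tX$ be the coordinate tensor at $(i_1,i_2,i_3)$. By \eqref{eq:rep},
\[
\langle\tT_+-\tT+\tW,\tX\rangle=\langle\tE_0,\tX\Pi_1^\dagger\rangle+\sum_{j=1}^J\langle\tE_j,\Lambda_j^\dagger\tX\Gamma_{j+1}^\dagger\rangle .
\]
Here $\|\tX\Pi_1^\dagger\|_\F=\|\Pi_1\te_{i_2}\|_\F\le4\sqrt\nu$ and $\|\Lambda_j^\dagger\tX\Gamma_{j+1}^\dagger\|_\F\le\frac43\|\Lambda_j\|\|\tP\te_{i_1}\|_\F\le C4^{-j}\sqrt\nu$. Each coefficient tensor satisfies \eqref{eq:flat}, with $\tR=\wt\tQ$ or $\wt\tP$, and does not depend on the fold with which it is paired. Lemma~\ref{lem:conc}(c) bounds the sum by $C\eta_p(\sigma+\|\tZ\|_{\max})$. Over all entries we have used Lemma~\ref{lem:conc} at most $CLd^*\le e^{10L}$ times, which gives the stated probability.\qed

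\subsection{Proof of Theorem~\ref{thm:init}}\label{app:init}
Each half is divided into at most $30L^2$ folds. Hence $\eta_p\le8L^{3/2}\eta$ and $\tau_p\le8\tau/C_*$. Put $\tZ_h=\tT-\tT_h$.

\paragraph{Decrease of the threshold.}
Lemma~\ref{lem:conc}(e), \eqref{eq:Delta} and $\|\tT\|\le e^L\sigma$ give $e^L\sigma\le\delta_0\le Ce^{2L}\sigma$. By \eqref{eq:prod} applied to $\tT=\tP\cdot(\tT\tQ)$, we have $\|\tZ_0\|_\nu\le\|\tT\|\le\delta_0$.

Suppose that $\|\tZ_h\|_\nu\le C_2\delta_h$, and condition on batches $0,\dots,h$. By \eqref{eq:Delta},
\[
\Delta(\tZ_h)\le2\tau_p\vee4C_2\eta_p\delta_h .
\]
As $\eta_p$ is small, Lemma~\ref{lem:step} applies with $\beta=\delta_h/2$. It gives
\[
\|\tZ_{h+1}\|_\nu\le C_2\delta_{h+1},\qquad\delta_{h+1}\le(\delta_h/2)\vee C\tau_p .
\]
All rounds succeed with probability at least $1-(5L+1)e^{-10L}\ge1-n^{-2}$. Now $\tau_p\ge\sigma e^{-L/2}$ and $2^{-4L}e^{2L}\le e^{-L/2}$. So $\delta_h\le C\tau_p$ for $h\ge4L$. For large $C_*$ this implies $(19\vee C_2)\delta_h\le\tau$, which proves the spectral bound.

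\paragraph{Decrease of the entrywise error.}
For $h\ge4L$,
\[
\nu\delta_h\le C\nu\tau_p=C\sigma\eta_p\sqrt{\nu dd_3}\le C\sigma\eta_pe^{L/2},
\]
because $\nu dd_3\le\nu d^*\le n$. In particular $\|\tZ_{4L}\|_{\max}\le C\sigma\eta_pe^{L/2}$. For a coordinate tensor $\tX$, the Cauchy--Schwarz inequality gives $d_3^{-1}\sum_t\|(\tP\tX\tQ)^{(t)}\|_*\le\nu$. Hence Lemma~\ref{lem:rep}(e) shows that the bias in any round $h>4L$ satisfies
\[
\|\tW\|_{\max}\le8b_{\max}+C4^{-J}\nu\delta_h\le8b_{\max}+C\sigma\eta_p .
\]
By \eqref{eq:step2}, $\|\tZ_h\|_{\max}\le C(b_{\max}+\sigma\eta_p)+\frac12\|\tZ_{h-1}\|_{\max}$. Iterating over the last $L$ rounds and using $2^{-L}e^{L/2}\le1$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:infer}}
We keep the notation of Appendix~\ref{app:norm} and again assume that $R$ is small. The following bounds hold outside an event of probability $Cn^{-2}$.

\paragraph{Step 1: The noise level.}
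By the triangle inequality, $\wh\sigma$ differs from $(n^{-1}\sum_i\xi_i^2)^{1/2}$ by at most $\gamma\sigma$. Bernstein's inequality then gives $|\wh\sigma/\sigma-1|\le\gamma+C\sqrt{L/n}\le CR$.

\paragraph{Step 2: The tangent projection.}
Since $\Gamma=\Gamma_1$, inequality \eqref{eq:K0} says that $\|\tM(\Gamma^\dagger-\tI+\tQ)\|_\F\le C\rho s$. Transposition preserves the model, the quantities $\rho$ and $s$, and the properties of $\tG$ used to prove \eqref{eq:K0}. The tensor $\Gamma'^\dagger=(\tI-\tG^\dagger\tY_1^\dagger)\cdots(\tI-\tG^\dagger\tY_J^\dagger)$ is the counterpart of $\Gamma_1$ for the transposed data. Therefore $\|(\Gamma'^\dagger-\tI+\tP)\tM\|_\F\le C\rho s$ as well. We have
\[
\Gamma'^\dagger\tM\Gamma^\dagger-(\tI-\tP)\tM(\tI-\tQ)
=(\Gamma'^\dagger-\tI+\tP)\tM\Gamma^\dagger+(\tI-\tP)\tM(\Gamma^\dagger-\tI+\tQ),
\]
and $\tM_\tT=\tM-(\tI-\tP)\tM(\tI-\tQ)$. Hence $|\wh s_\tM-s|\le C\rho s$.

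\paragraph{Step 3: Conclusion.}
The ratio $\wh\sigma\wh s_\tM/(\sigma s)$ lies within $CR$ of one. Since $\sup_x|\Phi((1+u)x)-\Phi(x)|\le C|u|$ for $|u|\le1/2$, the result follows from Theorem~\ref{thm:norm}.\qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
Put $\bar\lambda=e^L\sigma/3$. The hypothesis on $\psi_k$ gives $\tau\le C_*c'\sigma\sqrt{d^*}$, so $\bar\lambda\ge10\tau$ for small $c'$. Write $\psi_k=\psi'+\psi''$, where $\psi'=\sigma\sqrt{dd_3/n}$.

\paragraph{Step 1: Upper bound.}
Theorem~\ref{thm:init} applies with $\nu=\mu^2r/d$, since $\sigma\eta=\mu\sqrt r\,\psi'$. If $k\le d$, that theorem and \eqref{eq:bmax} show that $\check\tT=\wh\tT_{\init,1}$ has the required accuracy.

If $k>d$, let $K=\{t:\sv_r(\wh\tT_{\init,1}^{(t)})\le3\tau\}$. This set is closed under conjugation of frequencies. On the event $\|\wh\tT_{\init,1}-\tT\|\le\tau$, we have $|K|\le k$, and $\lambda_t>2\tau$ for $t\notin K$. Let $\tB$ have Fourier slices $2\bar\lambda I$ on $K$ and zero elsewhere. Adding $\langle\tB,\tX_i\rangle$ to the responses in $\mathfrak D_2$ produces, given $\mathfrak D_1$, a sample from the tensor $\tT+\tB$.

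This tensor has norm at most $e^L\sigma$ and no nonzero singular value at or below $\tau$. It satisfies Assumption~\ref{as:incoh} with $\nu=\mu^2r/d+k/d_3$, for which $\sigma\eta\le\mu\sqrt r\,\psi_k$. Run the initialization on the modified $\mathfrak D_2$ and subtract $\tB$. Theorem~\ref{thm:init}, now with $b_{\max}=0$, proves (a).

\paragraph{Step 2: The lower bound $\psi'$.}
We use Le Cam's method in the following form. Suppose that two priors on $\Theta_k$ each fix the value of $\tT(1,1,1)$, that these values differ by $2x$, and that the laws of the data are within $1/2$ in total variation. Then every estimator errs by at least $x$ with probability at least $1/4$ at some point of $\Theta_k$.

Let $O\in\mathbb R^{d\times r}$ consist of the first $r$ vectors of the orthonormal cosine basis, so that $1/d\le\|O^\top e_i\|^2\le2r/d$. Let $\ell=\bar\lambda/2\ge5\tau$, and let $\tT^0$ have all Fourier slices equal to $\ell OO^\top$. Obtain $\tT^1$ by multiplying the first horizontal slice of $\tT^0$ by $1+y$, where
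\[
y=\frac{\sigma\sqrt{d^*/n}}{\ell\|O^\top e_1\|}\le\frac\tau\ell\le\frac15 .
\]
The nonzero singular values of the slices of $\tT^1$ lie in $[\ell,6\ell/5]$. The diagonal entries of their projectors are at most $2(1+y)^2r/d\le\mu^2r/d$. Thus both tensors lie in $\Theta_0$. The Kullback--Leibler divergence between their laws is $n\|\tT^1-\tT^0\|_\F^2/(2\sigma^2d^*)=1/2$, so Pinsker's inequality bounds the total variation by $1/2$. Their $(1,1,1)$ entries differ by $y\ell\|O^\top e_1\|^2\ge\psi'$. This proves (b) with $\psi'$ in place of $\psi_k$, which suffices when $k\le3$.

\paragraph{Step 3: Two priors on the weak frequencies.}
Let $k\ge4$ and $m=\lfloor(k-1)/2\rfloor$, so that $k/4\le m<d_3/2$. Let $g$ be the largest integer in $[1,m]$ with $g\log g\le n/d^2$, and put
\[
\vartheta=\frac1{40}\Bigl(1\wedge\frac{\sqrt{gd}}m\Bigr),\qquad h=\vartheta\sigma\sqrt{d/n}.
\]
Obtain $\tT^2$ from $\tT^0$ by setting to zero the Fourier slices with $t-1\equiv\pm1,\dots,\pm m\pmod{d_3}$. For sign vectors $u_f,v_f\in\{\pm1\}^d$, define
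\[
\tT(i,j,l)=\tT^2(i,j,l)+h\sum_{f=1}^mu_f(i)v_f(j)\cos\frac{2\pi f(l-1)}{d_3}.
\]
The $2m$ altered Fourier slices equal $(hd_3/2)u_fv_f^\top$. They have flat singular vectors and singular value $\vartheta\sigma d_3d^{3/2}/(2\sqrt n)\le\tau$, so $\tT\in\Theta_k$. Under the prior $\pi_+$, the signs are uniform subject to $u_f(1)v_f(1)=1$ for every $f$. Under $\pi_-$, these products all equal $-1$. The two values of $\tT(1,1,1)$ differ by $2mh$, where
\[
mh=\tfrac1{40}\,\sigma\sqrt{d/n}\,\bigl(m\wedge\sqrt{gd}\bigr).
\]
If $g=m$, this is at least $\psi''/160$. If $g<m$, then $n/d^2<(g+1)\log(g+1)\le2gL$. In that case $\sigma\sqrt{d/n}\sqrt{gd}\ge\sigma/\sqrt{2L}\ge\psi_k$, and again $mh\ge\psi''/160$. The same two cases show that $\vartheta=1/40$ when $k\le d$, as used after Theorem~\ref{thm:minimax}.

\paragraph{Step 4: Distance between the two laws.}
We need the following form of the information-percolation bound of \cite{PW,AB}. A proof is included in Appendix~\ref{app:perc}. Write $\Hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

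\begin{lemma}\label{lem:perc}
Let $u,v\in\{\pm1\}^d$ be independent and uniform. Observe $y_{ij}=\sqrt{\zeta_{ij}}\,u(i)v(j)+\varepsilon_{ij}$, with fixed $\zeta_{ij}\ge0$ and independent standard normal $\varepsilon_{ij}$. Let $P_\pm$ be the law of $(y_{ij})$ given $u(1)v(1)=\pm1$. Then
\[
\Hel^2(P_+,P_-)\le3\,\Xi,\qquad\Xi=\sum_{\text{paths}}\ \prod_{(i,j)\in\text{path}}\zeta_{ij},
\]
where the sum is over self-avoiding paths in the complete bipartite graph from left vertex $1$ to right vertex $1$.
\end{lemma}

First replace $n$ by an observed Poisson number of samples with mean $2n$. The designs in the $d^2$ tubes $(i,j,:)$ are then independent. Partition $\{1,\dots,m\}$ into at most $2m/g$ groups of size at most $g$. Pass from $\pi_+$ to $\pi_-$ by changing the constraints on one group at a time.

Consider the change on a group $\mathcal F$. Reveal all signs outside $\mathcal F$, whose law is unchanged, and subtract their contribution and that of $\tT^2$. The responses in tube $(i,j)$ become
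\[
hA_{ij}x_{ij}+N(0,\sigma^2I),\qquad x_{ij}=(u_f(i)v_f(j))_{f\in\mathcal F}.
\]
The matrix $A_{ij}$ has one row $\phi^\top=(\cos(2\pi f(l-1)/d_3))_{f\in\mathcal F}$ for each sampled position $l$ in the tube. Put $\kappa_{ij}=\|A_{ij}\|^2$. Given the design, these responses can be simulated from $h\sqrt{\kappa_{ij}}\,x_{ij}+N(0,\sigma^2I)$. Indeed, multiply by $A_{ij}/\sqrt{\kappa_{ij}}$ and add independent Gaussian noise with covariance $\sigma^2(I-A_{ij}A_{ij}^\top/\kappa_{ij})$, reading $0/0$ as $0$.

This more informative experiment consists of $|\mathcal F|$ independent copies of the one in Lemma~\ref{lem:perc}, with $\zeta_{ij}=h^2\kappa_{ij}/\sigma^2$. Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. So the change moves the law of the data by at most $(3g\,\E\Xi)^{1/2}$ in total variation.

For a sum $S$ of independent positive semidefinite matrices of order at most $g$ and norm at most $B$, we have $\E\|S\|\le(e-1)\|\E S\|+B\log g$ \cite[Theorem~5.1.1]{Tropp15}. Here $\|\phi\|^2\le g$, and $\E\phi\phi^\top=I/2$ because $0<f<d_3/2$. Conditioning on the number of samples in the tube gives
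\[
\E\kappa_{ij}\le(e-1)n/d^2+g\log g\le3n/d^2 .
\]
The $\zeta_{ij}$ are therefore independent with means at most $3\vartheta^2/d$. There are at most $d^{q-1}$ paths of length $q$, so $\E\Xi\le\sum_{q\ge1}d^{q-1}(3\vartheta^2/d)^q\le6\vartheta^2/d$. Summing over groups bounds the total variation between the Poissonized laws by
\[
\frac{2m}g\,\vartheta\sqrt{\frac{18g}d}\le\frac{9\vartheta m}{\sqrt{gd}}\le\frac14 .
\]
The Poisson count is at least $n$ with probability at least $1/2$, and total variation is nondecreasing in the sample size. So the distance for $n$ samples is at most $1/2$. Le Cam's method gives the lower bound $\psi''/160$. Together with Step~2, this proves (b).\qed

\subsection{Proof of Lemma~\ref{lem:perc}}\label{app:perc}
We follow the erasure comparison of \cite{PW}. Consider a channel with input $x\in\{\pm1\}$ and Gaussian output densities $p_\pm$, and put $H^2=\Hel^2(p_+,p_-)$. When $\PP(x=1)=q$, let $\varphi(q)$ be the mutual information between input and output, and let $\mathsf h(q)$ be the entropy of $x$. By the Cauchy--Schwarz inequality,
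\[
-\varphi''(q)=\int\frac{(p_+-p_-)^2}{qp_++(1-q)p_-}\le\frac{H^2}{q(1-q)}=-H^2\mathsf h''(q).
\]
So $H^2\mathsf h-\varphi$ is concave. Jensen's inequality gives $I(S;y)\le H^2I(S;x)$ for every Markov chain $S\to x\to y$ through this channel. For the edge $e=(i,j)$, with input $x_e=u(i)v(j)$, we have $H^2=2(1-\exp(-\zeta_e/2))\le\zeta_e$.

Let $S=u(1)v(1)$, and let $U$ collect the observations on the other edges. Applying the last inequality conditionally on $U$, along with ordinary data processing, gives
\[
I(S;U,y_e)\le I(S;U)+(\zeta_e\wedge1)\,I(S;x_e\mid U).
\]
The right side is the information obtained when $y_e$ is replaced by an observation that reveals $x_e$ with probability $\zeta_e\wedge1$ and reveals nothing otherwise. Make this replacement on every edge in turn.

If the revealed edges do not connect the two distinguished vertices, flipping all signs in the component of the left one changes $S$ and preserves the observations. Then $S$ remains uniform. A union bound over paths gives $I(S;(y_{ij}))\le\Xi\log2$. Finally, with $\bar P=(P_++P_-)/2$,
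\[
\Hel^2(P_+,P_-)\le2\sum_\pm\Hel^2(P_\pm,\bar P)\le2\sum_\pm\mathrm{KL}(P_\pm\|\bar P)=4I(S;(y_{ij}))\le3\,\Xi .
\]
This proves the lemma.\qed

\end{document}
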